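# A short convergence proof for a self-adaptive extragradient method in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Aremu, Jolaoso and Oyewole for a pseudomonotone equilibrium problem coupled with the fixed-point problem of a multivalued nonexpansive mapping in a Hadamard space. The proof rests on a lower bound for one scalar sequence. It needs no preliminary bound on the iterates, no division into cases, no quasilinearization and no convexity of the solution set. We correct the step-size rule and state two hypotheses that the original proof uses but the original statement omits: demiclosedness of the mapping, and the relation $\alpha_n=o(\beta_n(1-\beta_n))$ between the control sequences. Counterexamples show that the theorem fails if any one of these three amendments is dropped. Demiclosedness is automatic for mappings with compact values, and a selection rule can replace it for general closed bounded values.

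**MSC:** 47J25; 47H09; 65K15; 90C33

**Keywords:** Extragradient method; Equilibrium problem; Halpern iteration; Multivalued mapping; Hadamard space

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$. The equilibrium problem for a real bifunction $f$ asks for a point $p\in C$ with
$$f(p,y)\ge 0\quad\text{for all }y\in C. \tag{1.1}$$
Write $\mathrm{EP}(f,C)$ for its solution set, and $F(T)=\{p:p\in Tp\}$ for the fixed-point set of a multivalued mapping $T$. This paper concerns the approximation of a point of $\Gamma=\mathrm{EP}(f,C)\cap F(T)$.

Korpelevich's extragradient method [12] was adapted to (1.1) by Tran et al. [18], and to Hadamard spaces by Khatibzadeh and Mohebbi [9] and Iusem and Mohebbi [7]. Aremu, Jolaoso and Oyewole [1] combined it with an adaptive step size $\lambda_n$ and a Halpern anchor $u$ [6]:
$$\begin{cases}
y_n=\arg\min_{y\in C}\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\
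w_n=\arg\min_{y\in C}\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\
s_n=\beta_nh_n\oplus(1-\beta_n)w_n,\qquad h_n\in Tw_n,\\
x_{n+1}=\alpha_nu\oplus(1-\alpha_n)s_n.
\end{cases}\tag{1.2}$$
Their main result [1, Theorem 3.5] asserts that $\{x_n\}$ converges strongly to a point of $\Gamma$.

The proof in [1] follows the usual plan for such theorems. It bounds the iterates, describes the projection of $u$ onto $\Gamma$ by a quasilinearized variational inequality, and treats two cases using the lemmas of Xu [19] and Maingé [14]. The lemma of Saejung and Yotkaew [16] shortens this plan by moving the case distinction into a statement about real sequences. Lemmas of that kind are still used in recent work; see [4, Lemma 2.2] and [3, Lemma 3.1]. For Halpern's iteration with multivalued mappings in Hadamard spaces, see also [10].

We argue differently. Let $r_n$ be the weighted sum of squared residuals defined in (3.4), and put
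$$q_n=d^2(u,s_n)+r_n/\alpha_n .$$
Along any subsequence, a bound $q_n\le R^2$ both confines $s_n$ to the ball of radius $R$ about $u$ and forces the residuals to vanish. That ball therefore contains a solution. An elementary recursion then gives
$$\limsup_{n\to\infty}d^2(x_n,p)\le d^2(u,p)-\operatorname{dist}^2(u,\Gamma)\quad\text{for every }p\in\Gamma. \tag{1.3}$$
This inequality yields the existence and uniqueness of a nearest solution, together with convergence to it.

Several ingredients are known. Lemma 3.2 is the standard extragradient estimate [9, 18], with the step-size argument of [1, 20]. Retaining the term $d^2(u,s_n)$ in the CAT(0) inequality follows Saejung [15]. Dividing a residual by $\alpha_n$ to avoid cases is a device that we recall from work on split feasibility problems in Hilbert spaces; see Yao et al. [21]. What we add is the use of $q_n$, which involves no solution point, to reach (1.3) before anything is known about boundedness or projections.

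The statement printed in [1] is false as it stands, so we specify how we read it.

- We assume $\alpha_n/(\beta_n(1-\beta_n))\to0$. This is used in [1] to pass from (3.20) to (3.22). The printed condition $\liminf(1-\alpha_n)\beta_n>0$ is insufficient (Example 4.1), and we do not need it.
- We assume that $T$ is demiclosed. This is invoked in [1] after (3.28), but the lemma quoted there for it covers only single-valued mappings. The assumption cannot simply be omitted (Example 4.2).
- In the second branch of the step-size rule we read $\lambda_n$ for the printed $\lambda_0$, as the monotonicity asserted in [1, Lemma 3.2] requires. The printed rule can diverge (Example 4.3).

We also omit the instruction to stop when $x_n=y_n$, since that test ignores $T$. This does not affect any nonterminating run. The limit, printed as $\hat u=P_\Gamma\hat u$, is the point $P_\Gamma u$ of $\Gamma$ nearest to $u$.

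Our contributions are the following.

(i) We prove the theorem, so read, in every Hadamard space and with the assumptions of [1] on $f$. Besides the CAT(0) inequality, we quote only the existence of proximal points and two textbook facts about $\Delta$-convergence.

(ii) We remove the demiclosedness assumption when $T$ has compact values, and for arbitrary closed bounded values when $h_n$ is suitably chosen.

(iii) We show by examples that none of the three amendments can be dropped.

## 2 Preliminaries

A *Hadamard space* is a complete, uniquely geodesic metric space $(X,d)$ in which
$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y) \tag{2.1}$$
for all $x,y,z\in X$ and $t\in[0,1]$. Here $tx\oplus(1-t)y$ is the point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $y$. Convexity of sets and functions is understood along segments. By (2.1), closed balls are convex.

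A bounded sequence $\{v_n\}$ *$\Delta$-converges* to $z$ if, for every subsequence $\{v_{n_k}\}$, the point $z$ is the unique minimizer of $\limsup_k d(\cdot,v_{n_k})$. It is immediate that convergence implies $\Delta$-convergence, and that if $\{v_n\}$ $\Delta$-converges to $z$ and $d(v_n,v_n')\to0$, then $\{v_n'\}$ also $\Delta$-converges to $z$.

**Lemma 2.1** ([5, 11]; see also [2, Chapter 3]). *In a Hadamard space, each bounded sequence has a $\Delta$-convergent subsequence, and each closed convex set contains the $\Delta$-limits of its sequences.*

Let $CB(X)$ be the family of nonempty closed bounded subsets of $X$, with the Hausdorff metric $H$.

**Definition 2.2.** A mapping $T:C\to CB(X)$ is *nonexpansive* if $H(Tx,Ty)\le d(x,y)$ for all $x,y\in C$. It is *demiclosed* if $z\in Tz$ whenever $\{v_n\}\subset C$ $\Delta$-converges to $z$ and $\operatorname{dist}(v_n,Tv_n)\to0$.

The assumptions on $f:X\times X\to\mathbb R$ are those of [1].

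- **(A1)** Each $f(x,\cdot)$ is convex and lower semicontinuous.
- **(A2)** If $\{v_n\}$ $\Delta$-converges to $z$, then $\limsup_n f(v_n,y)\le f(z,y)$ for each $y$.
- **(A3)** There are $c_1,c_2>0$ such that $f(x,z)-f(x,y)-f(y,z)\le c_1d^2(x,y)+c_2d^2(y,z)$ for all $x,y,z$.
- **(A4)** If $x,y\in C$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

If $g:C\to\mathbb R$ is convex and lower semicontinuous, $x\in X$ and $\lambda>0$, then $\varphi=2\lambda g+d^2(x,\cdot)$ has a unique minimizer $m$ on $C$ [2, 8]. Thus (1.2) is well defined. We need the following standard inequality.

**Lemma 2.3.** *With this notation, $\varphi(m)+d^2(m,y)\le\varphi(y)$ for all $y\in C$.*

*Proof.* For $0<t<1$, convexity of $g$ and (2.1) give
$$\varphi(m)\le\varphi(ty\oplus(1-t)m)\le t\varphi(y)+(1-t)\varphi(m)-t(1-t)d^2(m,y).$$
Subtract $(1-t)\varphi(m)$, divide by $t$, and let $t\to0$. ∎

## 3 Main results

Throughout this section, $C$ is a nonempty closed convex subset of a Hadamard space $X$, the bifunction $f$ satisfies (A1)–(A4), and $T:C\to CB(X)$ is nonexpansive. As in [1], we assume that $\Gamma\ne\emptyset$ and that $Tp=\{p\}$ for $p\in\Gamma$. We take $f$ on $X\times X$ because $x_n$ may leave $C$. If the iterates stay in $C$, the proofs use $f$ only on $C\times C$.

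**Algorithm 3.1** ([1], read as in Section 1).

*Initialization.* Fix $u,x_0\in C$, $\lambda_0>0$, $\mu\in(0,1)$ and $\{\alpha_n\},\{\beta_n\}\subset(0,1)$.

*Iterative step.* Given $x_n$ and $\lambda_n$, compute $y_n,w_n,s_n,x_{n+1}$ by (1.2), with any $h_n\in Tw_n$. Put
$$D_n=d^2(x_n,y_n)+d^2(y_n,w_n),\qquad E_n=f(x_n,w_n)-f(x_n,y_n)-f(y_n,w_n),$$
and
$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu D_n/(2E_n)\}&\text{if }E_n>0,\\ \lambda_n&\text{otherwise.}\end{cases}\tag{3.1}$$

The next lemma contains all that we need about the two minimization steps.

**Lemma 3.2.** *We have $\inf_n\lambda_n>0$. Moreover, with $\kappa=(1-\mu)/2$, there is $N$ such that*
$$d^2(w_n,y)+\kappa D_n\le d^2(x_n,y)+2\lambda_nf(y_n,y)\qquad(n\ge N,\ y\in C). \tag{3.2}$$

*Proof.* By (A3), $E_n\le cD_n$ with $c=\max\{c_1,c_2\}$. So the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_0,\mu/(2c)\}$, and $\lambda_n/\lambda_{n+1}\to1$. By (3.1), for all large $n$,
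$$2\lambda_nE_n\le\mu\frac{\lambda_n}{\lambda_{n+1}}D_n\le(1-\kappa)D_n .$$
Lemma 2.3, applied to the minimizers $y_n$ and $w_n$, gives
$$\begin{aligned}
2\lambda_nf(x_n,y_n)+D_n&\le2\lambda_nf(x_n,w_n)+d^2(x_n,w_n),\\
2\lambda_nf(y_n,w_n)+d^2(x_n,w_n)+d^2(w_n,y)&\le2\lambda_nf(y_n,y)+d^2(x_n,y).
\end{aligned}$$
Their sum is $d^2(w_n,y)+D_n-2\lambda_nE_n\le d^2(x_n,y)+2\lambda_nf(y_n,y)$, and (3.2) follows. ∎

**Theorem 3.3.** *In addition to the standing assumptions, suppose that $T$ is demiclosed and that*
$$\sum_{n}\alpha_n=\infty,\qquad \frac{\alpha_n}{\beta_n(1-\beta_n)}\to0. \tag{3.3}$$
*Then $\Gamma$ has a unique point $P_\Gamma u$ nearest to $u$, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to it.*

*Proof.* Note that (3.3) implies $\alpha_n\to0$. Let $\rho=\operatorname{dist}(u,\Gamma)$ and, for $n\ge N$, put
$$r_n=\kappa D_n+\beta_n(1-\beta_n)d^2(h_n,w_n),\qquad q_n=d^2(u,s_n)+\frac{r_n}{\alpha_n}. \tag{3.4}$$

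*Step 1: $\liminf_n q_n\ge\rho^2$.* Suppose that $q_n\le R^2$ along a subsequence, where $R>0$. We must show that $\rho\le R$. All limits in this step are taken along that subsequence.

Since $r_n\le R^2\alpha_n$, (3.3) gives $D_n\to0$ and $d(h_n,w_n)\to0$. Hence the mutual distances of $x_n,y_n,w_n,h_n,s_n$ tend to $0$. Also $d(u,s_n)\le R$, so these five sequences are bounded. By Lemma 2.1, after a further extraction they have a common $\Delta$-limit $z$, with $d(u,z)\le R$ and, since $w_n\in C$, with $z\in C$.

Demiclosedness gives $z\in Tz$. For $y\in C$, (3.2) gives
$$2\lambda_nf(y_n,y)\ge d^2(w_n,y)-d^2(x_n,y)\to0 .$$
Since $\inf\lambda_n>0$, (A2) yields $f(z,y)\ge0$. Thus $z\in\Gamma$, and $\rho\le d(u,z)\le R$.

*Step 2: proof of (1.3).* Let $p\in\Gamma$ and $a_n=d^2(x_n,p)$. By (A4), $f(y_n,p)\le0$. Since $Tp=\{p\}$, we have $d(h_n,p)\le H(Tw_n,Tp)\le d(w_n,p)$. So (2.1) and (3.2) give, for $n\ge N$,
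$$d^2(s_n,p)\le d^2(w_n,p)-\beta_n(1-\beta_n)d^2(h_n,w_n)\le a_n-r_n. \tag{3.5}$$
By (2.1) again,
$$\begin{aligned}
a_{n+1}&\le\alpha_nd^2(u,p)+(1-\alpha_n)(a_n-r_n)-\alpha_n(1-\alpha_n)d^2(u,s_n)\\
&=(1-\alpha_n)a_n+\alpha_n\big[d^2(u,p)-(1-\alpha_n)q_n\big].
\end{aligned}$$
Fix $b>d^2(u,p)-\rho^2$. By Step 1, the bracket is at most $b$ for all large $n$, and then $a_{n+1}-b\le(1-\alpha_n)(a_n-b)$. Since $\sum\alpha_n=\infty$, we have $\prod_{n\ge m}(1-\alpha_n)=0$ for every $m$. Hence $\limsup a_n\le b$, which proves (1.3).

*Step 3: convergence.* Choose $p_k\in\Gamma$ with $\varepsilon_k:=(d^2(u,p_k)-\rho^2)^{1/2}\to0$. By (1.3), $\limsup_nd(x_n,p_k)\le\varepsilon_k$, so $d(p_j,p_k)\le\varepsilon_j+\varepsilon_k$. Thus $\{p_k\}$ converges to some $p\in C$ with $d(u,p)=\rho$, and
$$\limsup_nd(x_n,p)\le\varepsilon_k+d(p_k,p)\to0\qquad(k\to\infty).$$
We have $p\in\mathrm{EP}(f,C)$ by (A2), and $p\in Tp$ because $\operatorname{dist}(p,Tp)\le2d(p,p_k)\to0$. Finally, by (1.3), any point of $\Gamma$ nearest to $u$ is the limit of $\{x_n\}$, and so equals $p$. ∎

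Demiclosedness was used once, to obtain $z\in Tz$ in Step 1. In the following two situations, the classical argument of Lami Dozo [13] supplies that conclusion.

**Corollary 3.4.** *Theorem 3.3 remains true if demiclosedness is replaced by either of the following conditions:*

(a) *$T$ has compact values;*

(b) *$h_n\in Tw_n$ is chosen so that $d(w_n,h_n)\ge\frac12\sup_{h\in Tw_n}d(w_n,h)$ for all $n$.*

Condition (a) holds if $T$ is single-valued, or if closed balls of $X$ are compact, as in a Hadamard manifold. A choice as in (b) is possible for every $T:C\to CB(X)$.

*Proof.* Work along the subsequence of Step 1, so that $\{w_n\}$ $\Delta$-converges to $z$ and $d(w_n,h_n)\to0$. It suffices to find $v\in Tz$ with $\limsup d(w_n,v)\le\limsup d(w_n,z)$ along a further subsequence. The definition of $\Delta$-convergence then forces $v=z$.

Under (a), choose $v_n\in Tz$ with $d(h_n,v_n)\le H(Tw_n,Tz)\le d(w_n,z)$, and let $v$ be the limit of a convergent subsequence of $\{v_n\}$. Under (b), any $v\in Tz$ will do, because
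$$d(w_n,v)\le\sup_{h\in Tw_n}d(w_n,h)+\operatorname{dist}(v,Tw_n)\le2d(w_n,h_n)+d(w_n,z).\qquad∎$$

**Remark 3.5.** The reduction to Step 1 loses nothing. Under the standing assumptions, with only $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the sequence $\{x_n\}$ converges to a point of $\Gamma$ nearest to $u$ *if and only if* $\liminf q_n\ge\rho^2$. Steps 2 and 3 prove sufficiency. Conversely, if $x_n$ converges to such a point $p$, then $s_n\to p$ by (3.5), so $q_n\ge d^2(u,s_n)\to\rho^2$.

## 4 Examples

These examples justify the three amendments of Section 1 and play no part in the proof. In each, $C=X$ is a Hilbert space, the standing assumptions of Section 3 hold, and $\Gamma=\{0\}$. The printed conditions $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf(1-\alpha_n)\beta_n>0$ also hold. Exactly one amendment is dropped each time, and $x_n\not\to0$.

**Example 4.1** (The control sequences). We adapt Suzuki's counterexample for Halpern's iteration [17]. Take $X=\mathbb R$, $f=0$, $Tx=\{-x\}$, $u=1$ and $x_0=0$. Let $\omega_n=1$ for even $n$ and $\omega_n=2$ for odd $n$, and put
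$$W_n=1+\sum_{j<n}\omega_j,\qquad\alpha_n=\frac{\omega_n}{2W_{n+1}},\qquad\beta_n=1-\frac{\alpha_n}{2(1-\alpha_n)} .$$
Then $w_n=x_n$ and $x_{n+1}=\alpha_n-(1-2\alpha_n)x_n$, that is, $W_{n+1}x_{n+1}=\omega_n/2-W_nx_n$. Hence
$$x_{2k}=\frac{k}{2(3k+1)}\to\frac16 .$$
Here $\alpha_n/(\beta_n(1-\beta_n))\to2$. So even boundedness of the ratio in (3.3) is insufficient.

**Example 4.2** (Demiclosedness). Let $X=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and put
$$v_k=\frac{e_0+e_k}{\sqrt2},\qquad K=\{(1-1/k)v_k:k\ge2\},\qquad Tx=\|x\|K .$$
Distinct points of $K$ are at least $1/2$ apart, so $K$ is closed. All its points have norm less than $1$. Therefore $T:X\to CB(X)$ is nonexpansive, $F(T)=\{0\}$ and $T0=\{0\}$.

Take $f=0$, $u=x_0=e_0$, $\alpha_n=1/(n+2)$ and $\beta_n=1/2$, so that $w_n=x_n$. For $k=2,4,8,\dots$ and $k/2\le m<k$, choose $h_{m-1}=(1-1/k)\|x_{m-1}\|v_k$. The vectors $z_m=mx_{m-1}$ then satisfy
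$$z_{m+1}=e_0+\tfrac12z_m+\tfrac12(1-1/k)\|z_m\|v_k .$$
By induction, $z_m$ has nonnegative coordinates and $\|z_m\|\le m$. Hence, for $k/2\le m<k$,
$$\langle z_{m+1},v_k\rangle\ge\langle z_m,v_k\rangle+\frac1{\sqrt2}-\frac m{2k}\ge\langle z_m,v_k\rangle+\frac15 .$$
Summing over these $m$ gives $\langle z_k,v_k\rangle\ge k/10$. Thus $\|x_{k-1}\|\ge1/10$ for $k=2,4,8,\dots$.

**Example 4.3** (The step size). Replace the second branch of (3.1) by the printed rule $\lambda_{n+1}=\lambda_0$. Take $X=\mathbb R$, $Tx=\{x\}$ and
$$f(x,y)=A(x)(y-x),\qquad A(x)=\max\{-1,\min\{1,2x\}\}.$$
Since $A$ is nondecreasing and Lipschitz, (A1)–(A4) hold. Moreover,
$$y_n=x_n-\lambda_nA(x_n),\qquad w_n=x_n-\lambda_nA(y_n),\qquad E_n=(A(x_n)-A(y_n))(w_n-y_n).$$
Choose $x_0=1$, $u=21/5$, $\lambda_0=4$, $\mu=4/5$, $\alpha_n=1/(n+8)$ and $\beta_n=1/2$. Let $\xi_0,\xi_1,\dots$ repeat the block $1,5,3,7,5$, and put
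$$\delta_n=\frac1{n+7}\sum_{j=1}^n(u-\xi_j).$$
The sum is periodic in $n$ with absolute value at most $16/5$, so $|\delta_n|<1/2$. Hence $A(i+\delta_n)=\operatorname{sign}i$ for every odd integer $i$. Induction gives the following values.

| $n \bmod 5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x_n-\delta_n$ | 1 | 5 | 3 | 7 | 5 |
| $\lambda_n$ | 4 | 2 | 4 | 2 | 4 |
| $y_n-\delta_n$ | −3 | 3 | −1 | 5 | 1 |
| $w_n-\delta_n$ | 5 | 3 | 7 | 5 | 1 |
| $E_n$ | 16 | 0 | 16 | 0 | 0 |

Indeed, when $E_n=16$ we have $D_n=80$ and $\lambda_{n+1}=2$, and when $E_n=0$ the step size is reset to $4$. Also
$$x_{n+1}=\alpha_nu+(1-\alpha_n)(\xi_{n+1}+\delta_n)=\xi_{n+1}+\delta_{n+1}.$$
So $\{x_n\}$ diverges.

**Remark 4.4.** The stopping test $x_n=y_n$ of [1] does not rescue the printed statement. It is never met in Example 4.3. In Examples 4.1 and 4.2, pass to $X\times\mathbb R$ with the mapping $(x,a)\mapsto Tx\times\{0\}$ and the bifunction $f((x,a),(y,b))=(b^2-a^2)/2$, and give $u$ and $x_0$ last coordinate $1$. The first components of the iterates are unchanged. The last coordinate of $x_n$ stays positive, and that of $y_n$ is obtained from it by dividing by $1+\lambda_0$. So the test is never met there either.

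## 5 Conclusion

For a demiclosed mapping and control sequences satisfying (3.3), strong convergence of the corrected method of [1] follows from the extragradient estimate (3.2) and the bound $\liminf q_n\ge\operatorname{dist}^2(u,\Gamma)$. Boundedness of the iterates and existence of the nearest solution are consequences of the argument and need no separate proofs. The examples show that the printed theorem cannot be proved without amendment.
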